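# Optimal Approximation of the Welfare–Fairness Pareto Front in Group Recommendation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group recommender selects $K$ items for members with additive utilities, and it must weigh their average utility against the balance among them. Assuming P ≠ NP, this paper determines up to arbitrarily small errors how closely the resulting Pareto front can be approached in polynomial time when the group size is part of the input. One formula, built from compound Poisson distributions, gives the answer for every rating scale. It applies to every fairness measure that is monotone and uniformly continuous in the Lorenz curve, and to a power family containing Jain's index. A deterministic algorithm attains the formula, and exceeding it is NP-hard. In particular, one can keep a $1-\varepsilon$ fraction of the welfare of any list together with a $1/2-\varepsilon$ fraction of its Jain's index. The constant $1/2$ is optimal even when every member approves exactly $K$ items. We also obtain sharp guarantees for the Gini and Hoover indices and, for bounded relevances, for the variance.

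## 1 INTRODUCTION

Group recommendation chooses one list for many people, such as a playlist for a gym or the front page of an online community. Since the members disagree, a list that is good on average may serve some of them poorly. Lin et al. [13] turned this tension into a problem with two objectives, social welfare and fairness. They proposed four fairness semantics, proved NP-hardness for Least Misery and Min-Max Ratio, and gave greedy and rounding heuristics. Their hardness theorem does not address Variance or Jain's Fairness, and their heuristics have no approximation guarantee.

The basic question about this formulation is therefore open. Given a point on the Pareto front, how fair a list of the same welfare can an efficient algorithm be sure to find? One would like to answer it without a separate theory for each fairness measure and each kind of rating.

In this paper, we give such an answer. It is easiest to describe for binary relevances. Suppose that some list gives each member $u$ exactly $k_u$ relevant items, and imagine replacing each $k_u$ by a Poisson variable with mean $k_u$. We show how to find a single list whose utility distribution is at least as equal as this blurred one, up to an arbitrarily small error in the mean and in the whole Lorenz curve. For every fixed distribution of the $k_u$, doing better is NP-hard.

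More specifically, our main result (Theorem 4.4) identifies the optimal guarantee at each level of welfare and fairness, for every rating scale and every measure that is admissible in the sense of Definition 3.3. While keeping a $1-\varepsilon$ fraction of the welfare, the best possible guarantees include the following.

- Jain's index can be kept within a factor $1/2-\varepsilon$.
- One minus the Gini index can be kept within a factor $0.476\ldots$, up to an additive $\varepsilon$.
- For relevances in $[0,1]$, the variance of the summed relevances grows by at most $1+\varepsilon$ times their mean.

The running time is polynomial for fixed $\varepsilon$, and the hard instances have large groups and long lists. Least Misery and Min-Max Ratio, which a single member can decide, are not covered.

Section 2 reviews earlier work. Section 3 sets up the model and proves the hardness theorem, and Section 4 gives the matching algorithm. Section 5 evaluates the guarantee for specific semantics, and Section 6 concludes.

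## 2 RELATED WORK

### 2.1 Group Recommendation

Besides [13], fairness toward group members has been studied through coverage objectives [20] and rank-sensitive objectives [11]. Skowron et al. [21] study approximation when each member aggregates the selected items by ordered weights. Do et al. [7] use Lorenz dominance for randomized rankings, where the feasible set is convex. Jain's index [10] belongs to the axiomatic family of Lan et al. [12], and a lower bound on it is a second-order cone constraint [22]. We know of no earlier approximation guarantee for it over lists of $K$ items.

### 2.2 Multi-Objective Optimization

Approximate Pareto sets are well understood for a fixed number of linear objectives [16]. In our problem, fairness is a nonlinear function of arbitrarily many of them.

The closest results concern one separable objective. Feige [9] proved the threshold $1-1/e$ for maximum coverage. Dudycz et al. [8] and Barman et al. [4] found tight Poisson ratios for sums of concave functions of binary coverage counts, and Peters et al. [17] combine one such ratio with weak Pareto optimality. For convex costs, Makarychev and Sviridenko [14] obtained Poisson moments as approximation factors, and Paccagnan and Gairing [15] proved matching hardness for congestion games. Several constants in Section 5 are familiar from these works.

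This work differs from them in three ways. First, it controls the whole utility distribution of a single list, so it handles non-separable measures and welfare simultaneously. Second, it is tight for every rating scale. Third, it is tight at each level of welfare and fairness, and not only in the worst ratio.

Our reduction extends Feige's partition systems as used in [4, 8]. Turning solutions of a relaxation into hardness gadgets follows the philosophy of Raghavendra [18], although we need only P ≠ NP. Our rounding combines pipage steps [1], the order used in pivotal sampling [6], and partial enumeration for several objectives as in [5].

## 3 WELFARE AND FAIRNESS MODELING

### 3.1 Individual Utility Modeling

There are $n$ members and $m$ items. A *list* is a set of exactly $K$ items, and $N\ge\max(n,m,2)$ is the input length.

**Definition 3.1. Individual Utility:** Given rational weights $w_{uj}\ge0$, the utility of member $u$ is $U(u,I)=\sum_{j\in I}w_{uj}$. We write $X_I$ for the utility of a uniformly random member.

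The Average and Proportionality semantics of [13] both have this form, since each divides a member's relevances by a fixed number. A *rating scale* is a set $\Lambda$ of nonnegative rationals containing $0$. An instance is *on* $\Lambda$ if all its weights lie in $\Lambda$.

### 3.2 Social Welfare and Fairness Modeling

**Definition 3.2. Social Welfare:** $SW(I)=\mathbb E X_I=\sum_{j\in I}s_j$, where $s_j=\frac1n\sum_u w_{uj}$ is the *score* of item $j$.

For a random variable $X\ge0$ with finite mean, let $C_X(t)=\mathbb E\min(X,t)$. This function is nondecreasing and 1-Lipschitz, and it tends to $\mathbb EX$. We write $X\succeq_\eta Y$ if

$$|\mathbb EX-\mathbb EY|\le\eta\quad\text{and}\quad C_X(t)\ge C_Y(t)-\eta\ \text{ for all }t\ge0 .$$

For $\eta=0$ this is Lorenz dominance at equal means, the order generated by transfers from better-off to worse-off members [3].

**Definition 3.3. Fairness:** A fairness measure $F$ maps distributions with finite positive mean to $[0,1]$, and $F(I)$ means $F(X_I)$. It is *admissible* if it is of one of two kinds.

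1. *Regular:* for every $\varepsilon>0$ there is $\delta>0$ such that $X\succeq_{\delta\,\mathbb EY}Y$ implies $F(X)\ge F(Y)-\varepsilon$.
2. *Power:* $F=F_\beta$ for a rational $\beta>0$ with $\beta\ne1$, where
$$F_\beta(X)=\left(\frac{\mathbb EX^\beta}{(\mathbb EX)^\beta}\right)^{1/(1-\beta)} .$$

Jain's index is $F_2$. Every nondecreasing function of the Lorenz curve $L_X$ that is uniformly continuous in the supremum norm is regular. To see this, recall that
$$\mathbb EX\cdot L_X(p)=\sup_{t\ge0}\big(C_X(t)-(1-p)t\big).$$
Hence $X\succeq_{\delta\mathbb EY}Y$ gives $L_X\ge L_Y-2\delta$. Then $\max(L_X,L_Y)$ is a Lorenz curve that lies above $L_Y$ and within $2\delta$ of $L_X$.

Two examples are one minus the Gini index and one minus the Hoover index. With $X'$ an independent copy of $X$, they are

$$F_G(X)=\frac{\mathbb E\min(X,X')}{\mathbb EX},\qquad F_H(X)=\frac{C_X(\mathbb EX)}{\mathbb EX}.$$

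We call the convex functions $a^\beta$ (for $\beta>1$), $-a^\beta$ (for $0<\beta<1$) and $(a-1)^2$ *tests*, with $\beta$ rational.

Write $X\le_{cx}Y$ if $\mathbb E\psi(X)\le\mathbb E\psi(Y)$ for all convex $\psi$. This implies $X\succeq_0Y$. The order is preserved by mixtures and independent sums, and $\mathrm{Bernoulli}(p)\le_{cx}\mathrm{Poi}(p)$. For i.i.d. variables $\xi_i$ and constants $a_i\ge0$, Jensen's inequality gives

$$\textstyle\sum_i a_i\xi_i\le_{cx}\big(\sum_i a_i\big)\xi_1.\tag{1}$$

### 3.3 Problem Formulation

**Problem 1.** *Compute a set of lists, called a menu, with the following property. For every list of welfare $s>0$ and fairness $c$, the menu contains a list whose welfare is nearly $s$ and whose fairness is as high as possible.*

The answer is expressed through the following objects.

**Definition 3.4. Pattern:** A $\Lambda$-pattern is a pair $(T,S)$ of random variables on a finite space with rational probabilities. Here $T$ is a *type* and $S$ is a finite multiset of nonzero elements of $\Lambda$. The *planned utility* $X$ is the sum of $S$, and we require $\mathbb EX>0$.

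Let $\nu_T(\lambda)$ be the expected multiplicity of $\lambda$ in $S$ given $T$. The *scattered utility* is

$$Y=\sum_\lambda\lambda\cdot\mathrm{Poi}(\nu_T(\lambda)),$$

where the Poisson variables are independent given $T$.

Thus $S$ describes the weights that a member receives from a well-planned list. Under $Y$ she receives the same weights at the same rates, but without coordination. Note that $\mathbb EY=\mathbb EX$. For given $\Lambda$ and $F$, define

$$G(s,c)=\inf\{F(Y):\ \Lambda\text{-patterns with }\mathbb EX=s,\ F(X)\ge c\}.\tag{2}$$

Throughout, $P$ is an independent $\mathrm{Poi}(1)$ variable, and $\mathrm{Poi}(X)$ is a Poisson variable with random mean $X$. The first inequality below is a form of the decoupling inequality of [14].

**Proposition 3.5.** *Every pattern satisfies $Y\le_{cx}PX$. If $\Lambda\subseteq[0,1]$, then also $Y\le_{cx}\mathrm{Poi}(X)$.*

*Proof.* Condition on $T$. Suppose that $S$ equals $S_k$ with probability $p_k$, and let $x_k$ be the sum of $S_k$. Then $Y$ is distributed as $\sum_k\sum_{\lambda\in S_k}\lambda P_{k,\lambda}$, with an independent $\mathrm{Poi}(p_k)$ variable for each occurrence of $\lambda$ in $S_k$. By (1), $Y\le_{cx}\sum_kx_k\mathrm{Poi}(p_k)$. The latter is distributed as the sum of $P$ independent copies of $X$. Applying (1) given $P$ proves the first claim.

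For $\lambda\le1$, keep each point of a $\mathrm{Poi}(\nu)$ count with probability $\lambda$. The result is $\mathrm{Poi}(\lambda\nu)$, and its conditional mean is $\lambda$ times the count. So $\lambda\,\mathrm{Poi}(\nu)\le_{cx}\mathrm{Poi}(\lambda\nu)$, and hence $Y\le_{cx}\mathrm{Poi}(\mathbb E[X\mid T])$. Finally, $a\mapsto\mathbb E\psi(\mathrm{Poi}(a))$ is convex for convex $\psi$, because its second derivative is an expected second difference of $\psi$. Jensen's inequality finishes the proof. □

Every pattern is an obstacle to efficient recommendation.

**Theorem 3.6.** *Fix a $\Lambda$-pattern, a test $\varphi$ and $\eta>0$. Among instances on $\Lambda$ in which every list has welfare $\mathbb EX$, it is NP-hard to distinguish the following cases.*

- *Yes: for some list $I$, the variable $X_I$ is distributed as $X$.*
- *No: every list $I$ satisfies $Y\succeq_\eta X_I$ and $\mathbb E\varphi(X_I)\ge\mathbb E\varphi(Y)-\eta$.*

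*Proof.* We reduce from Label Cover. An instance is a biregular bipartite graph on $V\cup W$ with a map $\pi_e:[L]\to[R]$ on each edge. A labeling $\ell$ satisfies the edge $e=(v,y)$ if $\pi_e(\ell(v))=\ell(y)$. For every $\gamma>0$ there are constants $L,R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\gamma$ fraction of the edges [2, 9, 19].

*Construction.* Let $d$ bound $|S|$, and let $h\ge d$ be an integer chosen later. The items are the triples $(i,v,a)\in[h]\times V\times[L]$, and $K=h|V|$. A random member is generated as follows.

1. Choose $y\in W$ uniformly, and choose independent uniform edges $e_i=(v_i,y)$ at $y$ for $i\in[h]$. Write $\mathbf e=(e_1,\dots,e_h)$.
2. Independently choose a type $T$.
3. For each $b\in[R]$ independently, draw $S$ given $T$, pad it with zeros to length $h$, and permute it uniformly. Call the resulting vector $z_b\in\Lambda^h$.

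This member gives weight $z_{\pi_{e_i}(a)}(i)$ to item $(i,v_i,a)$, and weight zero to all other items. All probabilities have a common denominator of polynomial size, so a polynomial-size group realizes the distribution exactly. Every item has score $\mathbb EX/(h|V|)$, so every list has welfare $\mathbb EX$.

*Yes case.* Given a satisfying labeling, choose all items $(i,v,\ell(v))$. A member's utility is $\sum_i z_{\ell(y)}(i)$, which is distributed as $X$.

*No case.* For later use, let $I$ be any set of $\kappa K$ items, where $0\le\kappa\le1$. Put $I_{i,v}=\{a:(i,v,a)\in I\}$ and $k_{\mathbf e}=\sum_i|I_{i,v_i}|$. Then $\mathbb Ek_{\mathbf e}=\kappa h$. For a parameter $Q$, call $\mathbf e$ *good* if $k_{\mathbf e}\le Q$ and the sets $\pi_{e_i}(I_{i,v_i})$ are pairwise disjoint.

Markov's inequality gives $\Pr[k_{\mathbf e}>Q]\le h/Q$. Now fix $i\ne i'$. Label each $v$ by a random element of $I_{i,v}$. Label each $y$ by $\pi_{e'}(a')$, where $e'=(v',y)$ is a random edge at $y$ and $a'$ is a random element of $I_{i',v'}$. Use arbitrary labels when these sets are empty.

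The expected fraction of satisfied edges is at least $Q^{-2}$ times the probability that $k_{\mathbf e}\le Q$ and the $i$-th and $i'$-th projected sets meet. This fraction is at most $\gamma$. A union bound gives
$$\Pr[\mathbf e\text{ is not good}]\le\rho_0:=h/Q+h^2Q^2\gamma .$$

Given $T$, each coordinate $z_b(i)$ has the same distribution $\zeta_T$, which takes a value $\lambda\ne0$ with probability $\nu_T(\lambda)/h$. If $\mathbf e$ is good, the items of $I$ read at most one coordinate of each $z_b$. The member's utility is then a combination of independent copies of $\zeta_T$, with positive integer coefficients summing to $k_{\mathbf e}$. By (1), it is at least as large in convex order as the sum of $k_{\mathbf e}$ independent copies.

Fix $t\ge0$. For independent copies $\zeta_1,\zeta_2,\dots$ of $\zeta_T$, let
$$g_T(k)=\mathbb E[(t-\zeta_1-\dots-\zeta_k)^+\mid T].$$
This function lies in $[0,t]$ and is nonincreasing. It is convex in $k$, because a convex function has nonnegative second differences along nonnegative increments. Since $T$ is independent of $\mathbf e$, Jensen's inequality gives

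$$\mathbb E(t-X_I)^+\ge\mathbb Eg_T(k_{\mathbf e})-t\rho_0\ge\mathbb Eg_T(\lceil\kappa h\rceil)-t\rho_0 .$$

Let $Y_\kappa$ be the scattered utility with every rate multiplied by $\kappa$. Each copy of $\zeta_T$ is within total variation distance $(d/h)^2$ of the compound Poisson variable with rates $\nu_T/h$. Hence the sum of $\lceil\kappa h\rceil$ copies is within $(d^2+d)/h$ of $Y_\kappa$. With $\rho=\rho_0+(d^2+d)/h$, we obtain

$$C_{X_I}(t)\le C_{Y_\kappa}(t)+t\rho\qquad\text{for all }t\ge0.\tag{3}$$

Choosing $h$, then $Q$, then $\gamma$ makes $\rho$ as small as we wish.

For a list we have $\kappa=1$. Choose $t_0>0$ with $C_Y(t_0)\ge\mathbb EY-\eta$, and take $\rho\le\eta/t_0$. For $t\le t_0$ use (3), and for $t>t_0$ use $C_{X_I}(t)\le\mathbb EY$. This proves $Y\succeq_\eta X_I$.

Finally, $\varphi$ is an increasing limit of maxima of finitely many tangent lines. By monotone convergence, one such maximum $\varphi_0\le\varphi$ satisfies $\mathbb E\varphi_0(Y)\ge\mathbb E\varphi(Y)-\eta/2$. We can write $\varphi_0$ as an affine function minus a finite sum $\sum_ic_i\min(\cdot,t_i)$ with $c_i\ge0$. The means of $X_I$ and $Y$ agree, so (3) gives
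$$\mathbb E\varphi_0(X_I)\ge\mathbb E\varphi_0(Y)-\rho\sum_ic_it_i.$$
Taking $\rho$ small enough proves the last claim. □

## 4 OPTIMIZATION FRAMEWORK WITH OPTIMAL GUARANTEES

We now show that patterns are the only obstacles. The algorithm solves a linear program whose solutions are themselves patterns, and it rounds each solution to one list.

**Theorem 4.1.** *Fix a rational $\varepsilon\in(0,1/2)$, and in part (b) fix a test $\varphi$. In each part, a deterministic polynomial-time algorithm computes a menu with the following property. For an instance on $\Lambda$ and every list $I^*$ with $\mu=SW(I^*)>0$, there are a list $I$ in the menu and a $\Lambda$-pattern such that:*

*(a) $X\succeq_{\varepsilon\mu}X_{I^*}$ and $X_I\succeq_{\varepsilon\mu}Y$.*

*(b) $|SW(I)-\mu|\le\varepsilon\mu$, $\ |\mathbb EX-\mu|\le\varepsilon\mu/N$, and*
$$\mathbb E\varphi(X/\mu)\le\mathbb E\varphi(X_{I^*}/\mu)+\varepsilon/N,\qquad \mathbb E\varphi(X_I/\mu)\le\mathbb E\varphi(Y/\mu)+\varepsilon/N .$$

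The menu in part (a) does not depend on any fairness measure.

### 4.1 Flow Relaxation

Set $\delta=\varepsilon/4$ and $q=\lceil8/\delta^3\rceil$. Let $\theta\le\delta$ be a precision parameter such that $1/\theta$ is an integer. It is constant in part (a) and inverse polynomial in $N$ in part (b). Let $\Gamma$ be the set of multiples of $\theta/m$ in $[0,nm]$.

Algorithm 1 guesses a set $H$ of high-scoring items and rescales the instance so that all remaining scores are at most $1$. All weights are then at most $n$. It rounds each weight down to $\hat w_{uj}\in\Gamma$, which changes any subset sum by at most $\theta$. A hat on a utility means that rounded weights are used.

For each member $u$, form a layered graph with nodes $(j,a)$, where $a\in\Gamma$. From $(j-1,a)$, one arc skips item $j$ and leads to $(j,a)$. Another takes item $j$ and leads to $(j,a+\hat w_{uj})$. Paths from $(0,0)$ to the last layer correspond to sets of items. Our linear program is

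$$\begin{aligned}
&f_u\text{ is a unit flow from }(0,0)\text{ to the last layer}&&\forall u,\\
&\text{the flow of }f_u\text{ on the arcs taking item }j\text{ equals }x_j&&\forall u,j,\\
&x_j=1\ \ (j\in H),\qquad\textstyle\sum_jx_j=K,\qquad1\le\sum_js_jx_j\le1+\theta .
\end{aligned}\tag{4}$$

Let $\hat X$ be the value $a$ at which the flow of a uniformly random member ends. Every expectation $\mathbb E\psi(\hat X)$ is linear in the flows.

---

**Algorithm 1** Flow Relaxation for the Pareto Front

For every set $H$ of $\min(q,K)$ items, and every positive number $\mu_0=(1+k\theta)\max_{j\in H}s_j$ with $k\in\{0,\dots,K/\theta\}$:

1. Delete the items outside $H$ whose score exceeds $\min_{j\in H}s_j$.
2. Divide all weights by $\mu_0$, and compute $\hat w$.
3. In part (a), for every sequence $t_1,\dots,t_r\in\Gamma$ with $r\le2/\delta$, solve (4) with the extra constraints $C_{\hat X}(t_\ell)\ge\ell\delta$ for all $\ell$. In part (b), minimize $\mathbb E\varphi(\hat X)$ subject to (4).
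4. Round each solution found with Algorithm 2, and add the resulting list to the menu.

---

The next lemma explains why a constant number of thresholds suffices.

**Lemma 4.2.** *Let $B$ take values in $\Gamma$, with $\mathbb EB\le2$. For $1\le\ell\le r=\lfloor\mathbb EB/\delta\rfloor$, define the $\ell$-th threshold $t_\ell$ of $B$ as the least point of $\Gamma$ with $C_B(t_\ell)\ge\ell\delta$. Let $\eta\ge0$. If $A\ge0$ satisfies $C_A(t_\ell)\ge\ell\delta-\eta$ for all $\ell$, then $C_A\ge C_B-\eta-\delta-\theta$ everywhere.*

*Proof.* Put $t_0=0$. Given $t$, take the largest $\ell$ with $t_\ell\le t$. Then $C_A(t)\ge\ell\delta-\eta$. If $\ell=r$, then $C_B(t)\le\mathbb EB<(\ell+1)\delta$. Otherwise, the minimality of $t_{\ell+1}$ and the Lipschitz property give $C_B(t)\le(\ell+1)\delta+\theta$. □

### 4.2 Rounding

Given $x$, select each item $j$ independently with probability $x_j$, and let $Z$ be the utility of a random member. Define $M_\psi(x)=\mathbb E\psi(\hat Z)$. This function is multilinear in $x$. It and its partial derivatives can be computed by dynamic programming over $\Gamma$.

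For convex $\psi$ and $i\ne j$, we have $\partial_i\partial_jM_\psi\ge0$. Therefore, with $\mathbf 1_i$ the $i$-th unit vector,

$$M_\psi\big(x+\tau(\mathbf 1_i-\mathbf 1_j)\big)\le M_\psi(x)+\tau(\partial_i-\partial_j)M_\psi(x).\tag{5}$$

In part (a), let $t'_1,\dots,t'_{r'}$ be the thresholds of $\hat Z$ at the initial $x$. Put $\psi_\ell=-\min(\cdot,t'_\ell)$. The rounding maintains a vector $D\in\mathbb R^{r'}$, initially zero, and the potential

$$\Psi=\|D\|_2^2+r'\sum_js_j^2x_j(1-x_j).$$

---

**Algorithm 2** Ordered Rounding

Sort the items outside $H$ by decreasing score. While $x$ is not integral:

1. Let $i,j$ be the first two fractional coordinates. Consider the largest positive and the most negative $\tau$ for which $x+\tau(\mathbf 1_i-\mathbf 1_j)$ stays in the unit cube.
2. In part (a), a step also adds $\tau v$ to $D$, where $v_\ell=(\partial_i-\partial_j)M_{\psi_\ell}(x)$. Take the step that gives the smaller $\Psi$.
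3. In part (b), take the step that gives the smaller $M_\varphi$.

---

The sum $\sum_jx_j=K$ is preserved, so there is never exactly one fractional coordinate. Each step makes a coordinate integral. The algorithm therefore ends with a list after at most $m$ steps.

**Lemma 4.3.** *Let $x$ be the initial solution and $I$ the output. Suppose that all remaining items outside $H$ have score at most $\sigma$. Then $|SW(I)-\sum_js_jx_j|\le\sigma$. Moreover:*

*(a) $C_{\hat X_I}(t'_\ell)\ge C_{\hat Z}(t'_\ell)-\sqrt{2r'\sigma}$ for all $\ell$.*

*(b) $\mathbb E\varphi(\hat X_I)\le\mathbb E\varphi(\hat Z)$.*

*Proof.* Consider the first $k$ items in the sorted order. Their coordinate sum does not change while two of them are fractional. Afterwards, at most one of their coordinates can change. So the total change $\Delta_k$ of this sum satisfies $|\Delta_k|\le1$, and it is zero for the full order. Summation by parts shows that the welfare changes by $\sum_k(s_k-s_{k+1})\Delta_k$, which is at most $\sigma$ in absolute value.

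For (b), inequality (5) shows that one of the two steps does not increase $M_\varphi$.

For (a), each $\partial_jM_{\psi_\ell}$ lies in $[-s_j,0]$. Hence $\|v\|_2^2\le r'(s_i^2+s_j^2)$. If the two steps were randomized so that $\mathbb E\tau=0$, the expected change of $\Psi$ would be
$$\mathbb E\tau^2\cdot\big(\|v\|_2^2-r'(s_i^2+s_j^2)\big)\le0.$$
So the chosen step does not increase $\Psi$. Initially $\Psi\le r'\sigma\sum_js_jx_j\le2r'\sigma$. Thus $|D_\ell|\le\sqrt{2r'\sigma}$ at the end. Summing (5) over all steps shows that $M_{\psi_\ell}$ has increased by at most $D_\ell$. □

*Proof of Theorem 4.1.* Algorithm 1 solves polynomially many linear programs of polynomial size. The rounding preserves a common denominator of the coordinates of $x$, so all numbers have polynomial length.

Fix $I^*$. Consider the iteration in which $H$ consists of the highest-scoring items of $I^*$ and $\mu_0\le\mu\le(1+\theta)\mu_0$. No item of $I^*$ is deleted. We work in the rescaled units, so $1\le\mu\le1+\theta$. The paths describing $I^*$ form a feasible solution of (4).

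If $K>q$, every remaining item outside $H$ has score at most $\mu/q$, and we take $\sigma=2/q$. If $K\le q$, then $x$ is already the indicator vector of $I^*$, and the conclusions of Lemma 4.3 hold with the same $\sigma$ because no rounding occurs.

Decompose each flow $f_u$ of the computed solution into paths. This gives a rational distribution over item sets in which item $j$ has probability $x_j$. Let $T$ be a uniformly random member. Let $S$ consist of her nonzero unrounded weights on a set drawn from her distribution. In the original units, this is a $\Lambda$-pattern. It satisfies

$$\hat X\le X\le\hat X+\theta,\qquad \mathbb EX=\sum_js_jx_j,\qquad Y\overset{d}{=}\sum_jw_{Tj}\,\mathrm{Poi}(x_j).$$

In particular, $Z\le_{cx}Y$ and $|\mathbb EX-\mu|\le\theta$. Lemma 4.3 gives $|SW(I)-\mathbb EY|\le2/q\le\delta$.

*Part (a).* Take the run in which $t_1,\dots,t_r$ are the thresholds of $\hat X_{I^*}$. The extra constraints hold for $I^*$, so the program is feasible. Lemma 4.2 gives
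$$C_X\ge C_{\hat X}\ge C_{X_{I^*}}-\delta-2\theta.$$
Since $r'\le2/\delta$, we have $\sqrt{2r'\sigma}\le\delta$. Lemmas 4.3 and 4.2 now give
$$C_{X_I}\ge C_{\hat X_I}\ge C_{\hat Z}-2\delta-\theta\ge C_Z-2\delta-2\theta\ge C_Y-4\delta .$$
All errors are at most $4\delta\le\varepsilon\mu$.

*Part (b).* The optimality of the linear program gives $\mathbb E\varphi(\hat X)\le\mathbb E\varphi(\hat X_{I^*})$. Lemma 4.3 gives $\mathbb E\varphi(\hat X_I)\le\mathbb E\varphi(\hat Z)$.

All these variables lie in $[0,nm]$. Replacing a rounded variable by its unrounded version divided by $\mu$ moves it by at most $\theta(1+nm)$. On this interval, $\varphi$ is Hölder continuous with a fixed exponent and a constant polynomial in $N$. An inverse polynomial $\theta\le\varepsilon/N$ therefore makes each replacement cost at most $\varepsilon/(4N)$. Together with $Z\le_{cx}Y$, this proves both inequalities.

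If $\varphi$ takes irrational values, we evaluate it to precision $\theta/m$. This adds $O(\theta)$ over the linear program and the at most $m$ rounding steps, which the remaining slack absorbs. □

### 4.3 Optimality

**Theorem 4.4 (Main theorem).** *Fix a rating scale $\Lambda$, an admissible measure $F$ and $\varepsilon>0$. Let $G$ be defined by (2).*

1. *A deterministic polynomial-time algorithm computes a menu for each instance on $\Lambda$ with the following property. For every list of welfare $s>0$ and fairness $c$, the menu contains a list $I$ with*
$$SW(I)\ge(1-\varepsilon)s\quad\text{and}\quad F(I)\ge G(s',c-\varepsilon)-\varepsilon$$
*for some $s'$ with $|s'-s|\le\varepsilon s$.*

2. *Fix any $(s,c)$ for which the set in (2) is nonempty. Among instances on $\Lambda$ in which all lists have welfare $s$, it is NP-hard to distinguish those having a list of fairness at least $c$ from those in which every list has fairness at most $G(s,c)+\varepsilon$.*

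*Proof.* For the first statement, apply Theorem 4.1 to the given list $I^*$ with a sufficiently small error $\varepsilon_1$, and put $s'=\mathbb EX$. It suffices to show that $F(X)\ge c-\varepsilon$ and $F(X_I)\ge F(Y)-\varepsilon$. For regular $F$, both follow from part (a) and Definition 3.3.

For $F_\beta$, use part (b) with $\varphi(a)=\pm a^\beta$. We claim that the additive errors $\varepsilon_1/N$ are relative errors of size $O(\varepsilon_1)$.

- If $\beta>1$, the moments $\mathbb E(X_{I^*}/s)^\beta$ and $\mathbb E(Y/s)^\beta$ are $\Omega(1)$ by Jensen's inequality.
- If $\beta<1$, then $X_{I^*}/s\le n$ gives $\mathbb E(X_{I^*}/s)^\beta\ge n^{\beta-1}\ge1/N$. Part (b) and Proposition 3.5 then give $\mathbb E(Y/s)^\beta\ge\mathbb EP^\beta\cdot\mathbb E(X/s)^\beta=\Omega(1/N)$.

All means agree within a factor $1\pm O(\varepsilon_1)$. Hence

$$F_\beta(X)\ge(1-O(\varepsilon_1))F_\beta(I^*),\qquad F_\beta(I)\ge(1-O(\varepsilon_1))F_\beta(Y).\tag{6}$$

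Since $F_\beta\le1$, this is enough.

For the second statement, choose a pattern in (2) with $F(Y)\le G(s,c)+\varepsilon/2$. Apply Theorem 3.6 with small $\eta$. In the No case, $F(I)\le F(Y)+\varepsilon/2$ for every list. For regular $F$ this follows from $Y\succeq_\eta X_I$. For $F_\beta$ it follows from the test inequality and the equality of the means. □

## 5 GUARANTEES UNDER SPECIFIC SEMANTICS

### 5.1 Arbitrary and Binary Relevances

For these two scales, the worst pattern does not depend on the fairness measure.

**Theorem 5.1.** *For every list $I^*$ of welfare $\mu>0$, the menu of Theorem 4.1(a) contains a list $I$ with*
$$X_I\succeq_{2\varepsilon\mu}P\cdot X_{I^*}.$$
*If all weights are at most $1$, the same list satisfies $X_I\succeq_{2\varepsilon\mu}\mathrm{Poi}(X_{I^*})$.*

*Conversely, let $X\ge0$ have positive mean, finitely many rational values and rational probabilities. Then the hardness in Theorem 3.6 holds with $Y=PX$ for rational weights. If $X$ is integer-valued, it also holds with $Y=\mathrm{Poi}(X)$ for binary weights.*

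*Proof.* By Theorem 4.1(a) and Proposition 3.5, it suffices to show that both blurring operations preserve $\succeq_\eta$. Both preserve means.

The functions $a\mapsto\mathbb E\min(Pa,t)$ and $a\mapsto\mathbb E\min(\mathrm{Poi}(a),t)$ are bounded, concave and nondecreasing. They vanish at $0$ and have slope at most $1$. Each therefore equals $\int\min(a,t')\,d\omega(t')$ for a measure $\omega$ of mass at most $1$. Integrating the inequality $C_X\ge C_{X_{I^*}}-\eta$ against $\omega$ proves the claim.

For the converse, take $T=X$. In the first case, let $S=\{X\}$, or $S=\emptyset$ when $X=0$. In the second case, let $S$ consist of $X$ ones. □

### 5.2 Optimal Constants

**Table 1: Optimal factors for arbitrary nonnegative weights.** Here $P'$ is an independent copy of $P$.

| Fairness measure | Optimal factor $\alpha$ |
|---|---|
| Jain's index $F_2$ | $1/2$ |
| Power index $F_\beta$ | $(\mathbb EP^\beta)^{1/(1-\beta)}$ |
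| Gini fairness $F_G$ | $\mathbb E\min(P,P')=0.476\ldots$ |
| Hoover fairness $F_H$ | $1-1/e$ |

**Corollary 5.2.** *Fix a row of Table 1 and $\varepsilon>0$. A polynomial-time menu contains, for every list $I^*$ of positive welfare, a list $I$ with*
$$SW(I)\ge(1-\varepsilon)SW(I^*)\quad\text{and}\quad F(I)\ge\alpha F(I^*)-\varepsilon.$$
*For power indices the guarantee is multiplicative: $F(I)\ge(\alpha-\varepsilon)F(I^*)$.*

*For every rational $c\in(0,1]$, it is NP-hard to distinguish maximum fairness at least $c$ from maximum fairness at most $\alpha c+\varepsilon$. This holds even for binary weights.*

*Proof.* In every row, $F(PX)\ge\alpha F(X)$. For $F_\beta$, equality holds by independence. For $F_G$, use $\min(PX,P'X')\ge\min(P,P')\min(X,X')$. For $F_H$, restrict to the event $P\ge1$. Proposition 3.5 therefore gives $F(Y)\ge\alpha F(X)$ for every pattern. The guarantees follow from Theorem 4.4 and (6).

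For hardness, take $T=X\sim\mathrm{Bernoulli}(c)$, with $S$ consisting of $X$ ones. In every row, $F(X)=c$ and $F(Y)=F(PX)=\alpha c$. Apply the second part of Theorem 4.4. □

With bounded relevances, the guarantee improves as the welfare grows.

**Corollary 5.3.** *Fix $\varepsilon>0$ and suppose that all weights lie in $[0,1]$. Each of the following bounds can be attained by a polynomial-time menu, for every list $I^*$ of welfare $s>0$, together with $SW(I)\ge(1-\varepsilon)s$:*

$$\mathrm{Var}(X_I)\le\mathrm{Var}(X_{I^*})+(1+\varepsilon)s,\qquad \frac1{F_2(I)}\le(1+\varepsilon)\Big(\frac1{F_2(I^*)}+\frac1s\Big).$$

*Replacing $1+\varepsilon$ by $1-\varepsilon$ in either bound is NP-hard. This holds for binary weights and any fixed distribution of $X_{I^*}$ on finitely many nonnegative integers with rational probabilities and positive mean.*

*Proof.* Proposition 3.5 gives $\mathbb E(Y-a)^2\le\mathbb E(X-a)^2+\mathbb EX$ for every real $a$. Taking $a=0$ and using (6) proves the second bound.

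For the first, apply Theorem 4.1(b) with the test $(a-1)^2$ and error $\varepsilon/3$. Since $s\le K\le N$,
$$\mathrm{Var}(X_I)\le\mathbb E(X_I-s)^2\le\mathbb E(X-s)^2+\mathbb EX+\varepsilon s/3\le\mathrm{Var}(X_{I^*})+(1+\varepsilon)s .$$

For hardness, use Theorem 5.1 with the test $a^2$, noting that $\mathbb E\,\mathrm{Poi}(X)^2=\mathbb EX^2+\mathbb EX$. □

The Average semantic of [13] divides these utilities by $K$. In that normalization, the optimal worst-case loss in Variance Fairness is $SW/K$, up to a factor $1\pm\varepsilon$.

### 5.3 Top-K Relevances

The binary semantic in the experiments of [13] starts from each member's top $K$ items. This structure does not make Jain's index easier to optimize.

**Proposition 5.4.** *For every $\varepsilon>0$, it is NP-hard to distinguish maximum Jain's index $1$ from maximum at most $1/2+\varepsilon$, even when every member has weight $1$ on exactly $K$ items and weight $0$ on the others.*

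*Proof.* Use the reduction of Theorem 3.6 with $S=\{1\}$, so that $Y_\kappa=\mathrm{Poi}(\kappa)$. Each member approves at most $hL$ items. By taking disjoint copies of the Label Cover instance, we may assume $K\ge hL$.

Fix a small $\eta>0$, and clone all members equally until $n\ge K/\eta$. Then give each member private items until she approves exactly $K$. The Yes case is unaffected.

In the No case, consider a list containing $\kappa K$ original items, and let $A$ be the utility from those items. Then $\mathbb EA=\kappa$, $X_I\ge A$ and $\mathbb EX_I\le\kappa+\eta$. Every nonnegative integer $A$ satisfies
$$A^2=A+2\sum_{t\ge1}\big(A-\min(A,t)\big).$$
Truncate this sum at a large constant and apply (3) with small $\rho$. Uniformly in $\kappa\le1$, this gives
$$\mathbb EA^2\ge\mathbb E\,\mathrm{Poi}(\kappa)^2-\eta=\kappa+\kappa^2-\eta.$$

If $\kappa+\eta\le1/2$, then $X_I^2\ge X_I$ gives $F_2(I)\le\mathbb EX_I\le1/2$. Otherwise,
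$$F_2(I)\le\frac{(\kappa+\eta)^2}{\kappa+\kappa^2-\eta}\le\frac{\kappa}{1+\kappa}+O(\eta)\le\frac12+O(\eta).\qquad\square$$

For comparison, greedily maximizing Jain's index as in [13] achieves no constant factor for general relevances under the Average semantic. Let $K=n\ge3$. Give each member one private item of relevance $n^{-2}$, and add one item of relevance $1$ to two members. Greedy takes the added item first and ends with an index below $3/n$. The $n$ private items have index $1$.

## 6 CONCLUSION

For additive utilities and admissible fairness measures, we have determined the best polynomial-time approximation of the welfare–fairness Pareto front, up to arbitrarily small errors and assuming P ≠ NP. On every rating scale, the unavoidable loss comes from replacing planned utilities by their compound Poisson counterparts. This gives sharp guarantees for the Jain and Variance semantics of [13].

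Our algorithm is theoretical, since the exponent of its running time grows with $1/\varepsilon$. Finding a fast method with the same guarantees, and extending them to utilities that discount later positions in the list, remain open.

## REFERENCES

[1] A. Ageev and M. Sviridenko. Pipage rounding: A new method of constructing algorithms with proven performance guarantee. *Journal of Combinatorial Optimization*, 8(3), 2004.

[2] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3), 1998.

[3] A. B. Atkinson. On the measurement of inequality. *Journal of Economic Theory*, 2(3), 1970.

[4] S. Barman, O. Fawzi, and P. Fermé. Tight approximation guarantees for concave coverage problems. In *STACS*, 2021.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. In *FOCS*, 2010.

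[6] J.-C. Deville and Y. Tillé. Unequal probability sampling without replacement through a splitting method. *Biometrika*, 85(1), 1998.

[7] V. Do, S. Corbett-Davies, J. Atif, and N. Usunier. Two-sided fairness in rankings via Lorenz dominance. In *NeurIPS*, 2021.

[8] S. Dudycz, P. Manurangsi, J. Marcinkowski, and K. Sornat. Tight approximation for proportional approval voting. In *IJCAI*, 2020.

[9] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

[10] R. Jain, D.-M. Chiu, and W. R. Hawe. A quantitative measure of fairness and discrimination for resource allocation in shared computer systems. Technical report, Digital Equipment Corporation, 1984.

[11] M. Kaya, D. Bridge, and N. Tintarev. Ensuring fairness in group recommendations by rank-sensitive balancing of relevance. In *RecSys*, 2020.

[12] T. Lan, D. Kao, M. Chiang, and A. Sabharwal. An axiomatic theory of fairness in network resource allocation. In *INFOCOM*, 2010.

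[13] X. Lin, M. Zhang, Y. Zhang, Z. Gu, Y. Liu, and S. Ma. Fairness-aware group recommendation with Pareto-efficiency. In *RecSys*, 2017.

[14] K. Makarychev and M. Sviridenko. Solving optimization problems with diseconomies of scale via decoupling. *Journal of the ACM*, 65(6), 2018.

[15] D. Paccagnan and M. Gairing. In congestion games, taxes achieve optimal approximation. In *EC*, 2021.

[16] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[17] D. Peters, R. Vaish, and J. Yadav. Finding representative and approximately efficient committees. arXiv:2609.07554, 2026.

[18] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

[19] R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3), 1998.

[20] D. Serbos, S. Qi, N. Mamoulis, E. Pitoura, and P. Tsaparas. Fairness in package-to-group recommendations. In *WWW*, 2017.

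[21] P. Skowron, P. Faliszewski, and J. Lang. Finding a collective set of items: From proportional multirepresentation to group recommendation. *Artificial Intelligence*, 241, 2016.

[22] K. Sundar, D. Deka, and R. Bent. A parametric, second-order cone representable model of fairness for decision-making problems. arXiv:2412.05143, 2024.
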